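\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{a4wide}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{theo}{Theorem}[section]
\newtheorem{algo}[theo]{Algorithm}
\newtheorem{rem}[theo]{Remark}
\newtheorem{propo}[theo]{Proposition}
\newtheorem{lemme}[theo]{Lemma}
\newtheorem{coro}[theo]{Corollary}
\newtheorem{defi}[theo]{Definition}
\newtheorem{assumption}[theo]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\err}{\mathfrak{e}}
\newcommand{\lz}{\langle z\rangle}
\newcommand{\pphi}{p^{\varphi}_{\eps}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Limit law of the Adaptive Multilevel Splitting algorithm\\ for small noise diffusions}
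\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Adaptive Multilevel Splitting (AMS) algorithm estimates a small probability $p$ with $n$ interacting replicas. In the idealized setting, when $p\to0$ and $\sigma^2=|\log p|/n$ is fixed, the ratio of the estimator to $p$ becomes log-normal.

We determine the corresponding limit beyond the idealized setting, for small noise diffusions in any dimension, when the level sets of the importance function are normal to the momentum of a nondegenerate optimal path. The limit is the product of the idealized log-normal variable and an independent variable $W$, which is an exponential functional of a measure-valued Fleming--Viot diffusion with quadratic selection. Among sample sizes growing at most polynomially in $|\log p|$, the estimator is consistent exactly when $n/|\log p|\to\infty$.

The factor $W$ is trivial if and only if the importance function matches the committor function to second order. It can have infinite variance for every $\sigma>0$, even for a gradient system with a single channel. For a class of planar models we compute its critical moment.
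\end{abstract}

\section{Introduction}

Many rare events in chemistry, physics and engineering are described by a diffusion with small noise $\eps$, which has to climb to a high level of a function $\xi$ before falling back into a metastable set $A$. The probability $p$ of such an event is exponentially small in $1/\eps$, and direct simulation is hopeless. The Adaptive Multilevel Splitting (AMS) algorithm \cite{CG} uses $n$ trajectories, called replicas. It repeatedly discards the replica which has made the least progress, as measured by the importance function $\xi$, and replaces it with a branch of another one. If $J$ iterations are needed, then $\hat p=(1-1/n)^J$ is an unbiased estimator of $p$ \cite{BGGLR}.

How should $n$ grow when $p\to0$, and what is then the law of the error? The answer is known in the idealized setting, where each new replica is drawn independently from the exact conditional distribution. There $J$ is a Poisson variable \cite{GHM,BLR}. Br\'ehier \cite{B} proved a large deviations principle for fixed $p$, and showed that it gives way to a different behavior when $|\log p|=\sigma^2n$:
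\begin{equation}\label{eq:ideal}
\hat p/p\ \Longrightarrow\ e^{\sigma G-\sigma^2/2},\qquad G\sim\mathcal N(0,1).
\end{equation}
That article ends by asking how the deviations of $\hat p$ depend on $\xi$ outside the idealized setting. It also asks how they are related to the \emph{apparent bias}, namely the tendency of independent runs to underestimate $p$ \cite{GHSZ,BGGLR}.

Let us recall what is known for diffusions. C\'erou, Delyon, Guyader and Rousset \cite{CDGR} proved a central limit theorem when $n\to\infty$ with $\eps$ fixed. C\'erou, Martel and Rousset \cite{CMR} computed the exponential growth rate of the asymptotic variance when $\eps\to0$. Their result is the closest to ours; it is on the logarithmic scale, and $n$ is sent to infinity first. The subsolution theory of Dean and Dupuis \cite{DD} for non-interacting splitting is also logarithmic. Departures from the Poisson law were observed numerically in \cite{RS}. Finally, B\'erard, Del Moral and Doucet \cite{BDD} obtained a log-normal limit for mixing Feynman--Kac models, when the number of particles is proportional to the number of generations. One might therefore expect \eqref{eq:ideal} to remain true for diffusions, with a larger variance.

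In this paper we find the limit, and show that this expectation is wrong. We assume that the level sets of $\xi$ are correctly oriented along an optimal path $\varphi$. For overdamped Langevin dynamics, this means that they cross the minimum energy path at right angles, as happens when $\xi$ is defined by projection onto that path. When $\varphi$ carries the rare event, our main result, Theorem \ref{th:main}, gives
\begin{equation}\label{eq:intro}
\hat p/p\ \Longrightarrow\ e^{\sigma G-\sigma^2/2}\,W,\qquad W=\text{const}\cdot\exp\Bigl(-\int_0^1\eta_t(V_t)\,dt\Bigr).
\end{equation}
Here $V_t$ is an explicit quadratic form, and $\eta$ is a measure-valued diffusion independent of $G$: the Fleming--Viot process of population genetics \cite{FV}, with Gaussian mutation and fitness $-V_t$. The reason is that the replicas need about $1/\eps$ generations to move across the channel around $\varphi$, and about $n$ generations to find a common ancestor. These two scales are comparable, so the empirical measure of the replicas remains random.

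This has three consequences. First, slightly more than $|\log p|^2$ simulated trajectories give a vanishing relative error, with no subsolution condition on $\xi$. Second, the limit is never better than \eqref{eq:ideal} in the convex order, and it may have heavy tails, with a critical moment that does not depend on $\sigma$ (Theorem \ref{th:W}). Third, if $\varphi$ is only locally optimal, the algorithm accurately estimates the contribution of the wrong channel.

The proof combines a boundary layer expansion of the rate at which a replica is discarded with a Gaussian Lyapunov function, which confines all replicas although $V_t$ is unbounded and has no sign. The passage to a measure-valued limit then follows the classical diffusion approximation of the Moran model \cite{EK,EK93}. We also borrow Dawson's Girsanov transform \cite{Da}, moment duality \cite{DH} and the lookdown construction \cite{DK}.

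Section \ref{sect:desc} presents the assumptions and the algorithm, and Section \ref{sect:main} the results. In Section \ref{sect:strategy} we reduce Theorem \ref{th:main} to two propositions, the main one being proved in Section \ref{sect:proof}. Section \ref{sect:comp} compares the limit with the idealized one and treats gradient systems. Technical estimates are proved in Section \ref{sect:tech}, and open questions are listed in Section \ref{sect:conclusion}.

\section{Description of the model and of the algorithm}\label{sect:desc}

\subsection{Assumptions}

Let $d\ge2$ and $m=d-1$. Let $Y$ be the diffusion on $\R^d$ with generator
\[
L_\eps=b\cdot\nabla+\eps\,a:\nabla^2,
\]
started from a point $x_0$ with $\xi(x_0)=0$. We set $A=\{\xi\le-1\}$, denote by $T_A$ and $T_t$ the entrance times of $Y$ in $A$ and in $\{\xi>t\}$, and want to estimate $p_\eps=\PP(T_1<T_A)$.

\begin{assumption}\label{ass:reg}
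The functions $b$, $a$ and $\xi$ are smooth. The coefficients $b$ and $a$ are bounded with bounded derivatives, and $a$ is uniformly elliptic. On the strip $\{|\xi|\le1\}$, the derivatives of $\xi$ are bounded and $|\nabla\xi|$ is bounded away from $0$.
\end{assumption}

Define
\[
\omega=\nabla\xi\cdot a\nabla\xi,\qquad \theta=-\frac{b\cdot\nabla\xi}{\omega},\qquad v=\frac{b+2\theta\,a\nabla\xi}{\theta\omega}\quad\text{on }\{\theta>0\}.
\]
To leading order, $\theta/\eps$ is the rate per unit level at which a trajectory falls back, and $v$ is the direction taken by those which do not. Notice that $v\cdot\nabla\xi=1$.

\begin{assumption}\label{ass:path}
For some $r_0\in(0,1)$, the solution of $\varphi'=v(\varphi)$, $\varphi(0)=x_0$, exists in $\{\theta>0\}$ on $[-r_0,1]$, and:
\begin{enumerate}[(i)]
\item $\nabla\theta$ is parallel to $\nabla\xi$ at each point of $\varphi$;
\item for each $t\in[0,1]$, the solution of $\dot x=b(x)$ started from $\varphi(t)$ enters $\{\xi<-1\}$, and lies in $\{\xi<t\}$ at all positive times until then.
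\end{enumerate}
\end{assumption}

Condition (i) is the orientation condition of the Introduction. Indeed, let $\mathcal H(x,P)=b\cdot P+P\cdot aP$ be the Hamiltonian of the Freidlin--Wentzell action, and take $P=\theta\nabla\xi$. Then $\mathcal H(x,P(x))=0$ for all $x$. Differentiating this identity shows that, along $\dot x=\partial_P\mathcal H=\theta\omega v$,
\[
\dot P+\partial_x\mathcal H=(\nabla\theta\cdot\dot x)\nabla\xi-(\nabla\xi\cdot\dot x)\nabla\theta .
\]
So (i) says that $\varphi$ is an extremal of the action whose momentum is normal to the level sets.

We now straighten the flow of $v$. Let $y\in\R^m\mapsto\Phi(0,y)$ parametrize $\{\xi=0\}$ near $x_0=\Phi(0,0)$, and let $u\mapsto\Phi(u,y)$ be the integral curves of $v$. After decreasing $r_0$, this is a chart on $\{-r_0\le u\le1+r_0,\ |y|\le r_0\}$, in which $\xi=u$, $\varphi(t)=(t,0)$ and $\theta>0$. With $\partial_0=\partial_u$, and since $b=\theta\omega v-2\theta a\nabla\xi$, we have
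\begin{equation}\label{eq:chart}
\hat L:=\omega^{-1}L_\eps=\theta\Bigl(\partial_0-2\sum_{j=0}^m\hat a_{0j}\partial_j\Bigr)+\eps\sum_{i,j=0}^m\hat a_{ij}\partial_i\partial_j+\eps\sum_{j=0}^m\hat c_j\partial_j,
\end{equation}
with smooth coefficients independent of $\eps$, and $\hat a_{00}=1$. We set $\theta_t=\theta(t,0)$ and
\[
S=\int_0^1\theta_t\,dt,\qquad \kappa_t=\frac{\theta_t}{\eps}-\hat c_0(t,0)-\frac{\theta_t'}{\theta_t},\qquad \Lambda_t=\int_0^t\kappa_u\,du.
\]
The number $S$ is the action of $\varphi$. In the rescaled variable $z=y/\sqrt\eps$, we shall use
\[
D_t=\theta_t^{-1}\bigl(\hat a_{ij}(t,0)\bigr)_{1\le i,j\le m},\qquad \cL_t=D_t:\nabla_z^2,\qquad \Theta_t=\nabla_y^2\theta(t,0),\qquad V_t(z)=\tfrac12z\cdot\Theta_tz.
\]

\begin{assumption}\label{ass:ric}
For each $t_1\in(0,1]$, the solution of the Riccati equation
\begin{equation}\label{eq:ric}
R'+2RDR=\Theta,\qquad R_{t_1}=0,
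\end{equation}
exists on $[0,t_1]$.
\end{assumption}

By Jacobi's criterion (see \cite{Re}), the solution of \eqref{eq:ric} exists on $[0,t_1]$ if and only if
\begin{equation}\label{eq:jacobi}
\int_0^{t_1}\Bigl(\tfrac14\psi_t'\cdot D_t^{-1}\psi_t'+V_t(\psi_t)\Bigr)dt>0\quad\text{for all nonzero }\psi\in H^1\text{ with }\psi_0=0.
\end{equation}
This is the usual second order condition for $\varphi$ to be a locally optimal way of reaching each level. From now on $R$ denotes the solution for $t_1=1$, and
\[
g(t,z)=\exp\Bigl(\tfrac12z\cdot R_tz+\int_t^1\tr(D_uR_u)\,du\Bigr),\quad\text{so that}\quad(\partial_t+\cL_t-V_t)g=0,\quad g(1,\cdot)=1.
\]

These three assumptions are in force throughout. They do not require $\varphi$ to be globally optimal. We therefore fix a small $r>0$ and introduce the \emph{contribution of the channel},
\[
\pphi=\PP\bigl(Y\text{ leaves }\{-r<u<1,\ |y|<r\}\text{ through }\{u=1\}\bigr)\le p_\eps .
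\]
Proposition \ref{propo:channel} below shows that $|\log\pphi|\sim S/\eps$, and that changing $r$ only multiplies $\pphi$ by $1+o(1)$.

\begin{rem}\label{rem:global}
Suppose that the strip is compact and contains no $\omega$-limit set of $b$, and that $\varphi$ is the only path of least action from $x_0$ to $\{\xi=1\}$ in the strip. Then $\pphi\sim p_\eps$. Indeed, for $T$ large, $Y$ stays in the strip up to time $T$ with probability at most $e^{-(S+1)/\eps}$ \cite[Chapter 6, Lemma 1.9]{FW}. The paths on $[0,T]$ which reach level $1$ within the strip, after touching the side or the bottom of the channel, form a closed set on which the least action exceeds $S$. The large deviations upper bound then gives $p_\eps-\pphi\le e^{-(S+c)/\eps}$ for some $c>0$.
\end{rem}

\subsection{The algorithm}

We study the last particle version. The \emph{score} of a trajectory stopped at $T_1\wedge T_A$ is the maximum of $\xi$ along it.

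\begin{algo}\label{algo}
Simulate $n$ independent trajectories of $Y$ from $x_0$, up to $T_1\wedge T_A$. While the smallest score $t$ is less than $1$:
\begin{itemize}
\item discard the replica with score $t$, and choose one of the other $n-1$ uniformly;
\item copy the chosen replica up to its time $T_t$, and continue the copy independently up to $T_1\wedge T_A$.
\end{itemize}
If $J$ is the number of iterations, return $\hat p=(1-1/n)^J$.
\end{algo}

\subsection{Properties of the algorithm}

We use the following results of \cite[Lemma 2.3, Proposition 2.5 and Section 3]{CDGR}, which hold under Assumption \ref{ass:reg}. Almost surely there are no ties and $J$ is finite. The \emph{level-indexed process}, defined by $X_t=Y_{T_t}$ if $T_t<T_A$ and by $X_t=\dagger$ (a cemetery point) otherwise, is a c\`adl\`ag Markov process. Let $X^i_t$ be the point at which replica $i$ enters $\{\xi>t\}$, once all iterations with score at most $t$ have been performed. Then the $X^i$ evolve in $t$ as independent copies of $X$, except that a copy which is killed immediately takes the position of one of the other $n-1$, chosen uniformly. The number of killings up to level $1$ is $J$.

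We extend the coordinate $y$ continuously outside the chart, in an arbitrary way, and set
\[
\eta^\eps_t=\frac1n\sum_{i=1}^n\delta_{y(X^i_t)/\sqrt\eps}.
\]
This is a c\`adl\`ag process in the space $\mathcal P(\R^m)$ of probability measures, with the weak topology.

\section{The limit theorem for the AMS algorithm}\label{sect:main}

\begin{defi}\label{def:FV}
Let $\sigma\in[0,\infty)$ and $\rho_t=\sigma^2\theta_t/S$. A continuous $\mathcal P(\R^m)$-valued process $(\eta_t)_{0\le t\le1}$ solves the problem ${\rm FV}(\sigma,V)$ if $\eta_0=\delta_0$, if $\sup_t\eta_t(|z|^4)<\infty$ almost surely, and if for each $f\in C_c^\infty(\R^m)$
\[
M_t(f)=\eta_t(f)-f(0)-\int_0^t\bigl(\eta_u(\cL_uf)-\Cov_{\eta_u}(V_u,f)\bigr)du
\]
is a martingale with bracket $2\int_0^t\rho_u\Var_{\eta_u}(f)\,du$. We then write
\[
Z_t=\exp\Bigl(-\int_0^t\eta_u(V_u)\,du\Bigr),\qquad W=\frac{Z_1}{g(0,0)}.
\]
\end{defi}

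Here is our main result.

\begin{theo}\label{th:main}
Let $\eps\to0$ and $n=n_\eps\to\infty$, with $n$ bounded by a power of $1/\eps$ and
\[
|\log\pphi|/n\to\sigma^2\in[0,\infty].
\]
Then $J\sim n|\log\pphi|$ in probability, and the following holds.
\begin{enumerate}[(i)]
\item If $\sigma=0$, then $\hat p/\pphi\to1$ in probability.
\item If $0<\sigma<\infty$, then ${\rm FV}(\sigma,V)$ has a solution $\eta$, which is unique in law, $\E[W]=1$, and
\[
\Bigl(\eta^\eps,\ \frac{\hat p}{\pphi}\Bigr)\ \Longrightarrow\ \Bigl(\eta,\ e^{\sigma G-\sigma^2/2}\,W\Bigr),
\]
where $G\sim\mathcal N(0,1)$ is independent of $\eta$.
\item If $\sigma=\infty$, then $\log(\hat p/\pphi)\sim-|\log\pphi|/(2n)$ in probability. In particular $\hat p/\pphi\to0$.
\end{enumerate}
\end{theo}

The limit in (ii) is never constant. Considering subsequences, we obtain the number of replicas which is necessary and sufficient.

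\begin{coro}\label{coro}
Let $n\to\infty$ be bounded by a power of $1/\eps$. If $\pphi\sim p_\eps$, then $\hat p/p_\eps\to1$ in probability if and only if $n/|\log p_\eps|\to\infty$.
\end{coro}

Suppose instead that a better channel exists, so that $\pphi=o(p_\eps)$. In case (i), any fixed number of independent runs then agree with each other up to a vanishing relative error, and all of them are negligible compared with $p_\eps$. This is a sharp form of the apparent bias.

Our second result describes $W$. When $\Theta_t\le0$ for all $t$ and $\Theta\not\equiv0$ on $[0,1]$, we set
\begin{equation}\label{eq:alpha}
\alpha=\inf_{\psi\in H^1,\ \psi_0=0,\ \psi\neq0}\ \frac{\frac14\int_0^1\psi_t'\cdot D_t^{-1}\psi_t'\,dt}{\int_0^1|V_t(\psi_t)|\,dt}\in[1,\infty).
\end{equation}

\begin{theo}\label{th:W}
Let $0<\sigma<\infty$.
\begin{enumerate}[(i)]
\item $W=1$ almost surely if and only if $\Theta\equiv0$ on $[0,1]$. If $\Theta_t\ge0$ for all $t$, then $W$ is bounded.
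\item If $\Theta_t\le0$ for all $t$ and $\Theta\not\equiv0$, then $\E[W^k]=\infty$ for every integer $k>\alpha$.
\item If in addition $d=2$, then $\E[W^q]<\infty$ for all real $q\in(0,\alpha)$, and $\E[W^q]=\infty$ for all real $q>\alpha$.
\end{enumerate}
\end{theo}

The exponent $\alpha$ does not depend on $\sigma$. Multiplying the number of replicas by a constant therefore does not restore the missing moments. Section \ref{sect:grad} gives an example in which $\alpha$ is arbitrarily close to $1$.

\section{Strategy of the proof}\label{sect:strategy}

We expand $\log\pphi$ and $J/n$ separately, up to an error $o(1)$. The first expansion is of a classical type (see for instance \cite{FJ}); a short proof is given in Section \ref{sect:tech}.

\begin{propo}\label{propo:channel}
For each sufficiently small $r$, we have $\pphi=\bigl(g(0,0)+O(\sqrt\eps)\bigr)e^{-\Lambda_1}$.
\end{propo}

Thus, under the hypotheses of Theorem \ref{th:main}, $\sigma_\eps^2:=S/(n\eps)\to\sigma^2$. Set $I^\eps=\int_0^1\eta^\eps_t(V_t)\,dt$.

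\begin{propo}\label{propo:J}
Under the hypotheses of Theorem \ref{th:main}, $I^\eps$ is bounded in probability. There are random variables $N_1^\eps$, with $\E[(N^\eps_1)^2]\le(1+o(1))\sigma_\eps^2$, such that with probability tending to $1$
\begin{equation}\label{eq:J}
J/n=\Lambda_1+I^\eps+N^\eps_1+O(\eps^{1/3}).
\end{equation}
If $\sigma=0$, then $e^{-I^\eps}\to g(0,0)$ in probability. If $0<\sigma<\infty$, then ${\rm FV}(\sigma,V)$ has a solution $\eta$, unique in law, with $\E[Z_1]=g(0,0)$, and
\[
(\eta^\eps,e^{-I^\eps},N^\eps_1)\Longrightarrow(\eta,Z_1,-\sigma G),
\]
where $G\sim\mathcal N(0,1)$ is independent of $\eta$.
\end{propo}

\begin{proof}[Proof of Theorem \ref{th:main}]
Since $\Lambda_1=S/\eps+O(1)$, the equivalent of $J$ follows from \eqref{eq:J}. Multiply \eqref{eq:J} by $n\log(1-1/n)=-1-\frac1{2n}+O(n^{-2})$ and use Proposition \ref{propo:channel}. With probability tending to $1$,
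\[
\log\frac{\hat p}{\pphi}=-(1+o(1))(I^\eps+N^\eps_1)-(1+o(1))\frac{\sigma_\eps^2}2-\log g(0,0)+o(1).
\]
This gives (i) and (ii). In case (iii), $I^\eps+N_1^\eps$ is $O(\sigma_\eps)$ in probability, so the term in $\sigma_\eps^2$ dominates.
\end{proof}

\section{Proof of Proposition \ref{propo:J}}\label{sect:proof}

We write $\ell=|\log\eps|$ and $\lz^2=1+|z|^2$. The positive constants $c$ and $C$ do not depend on $\eps$ or $n$, and $\eps$ is small enough. A process \emph{has drift} $A_t$ if subtracting $\int_0^tA_u\,du$ from it gives a local martingale. The three lemmas of this section are proved in Section \ref{sect:tech}.

\subsection{The equations for the replicas}

Let $\cT$ be the closed tube $\{0\le u\le1,\ |z|\le\ell\}$ of the chart. A function $f$ on $\{0\le\xi\le1\}$ is \emph{admissible} if it is bounded and continuous, and is a smooth function $f(t,z)$ on the part $\{|z|\le2\ell\}$ of the chart. We set $f(\dagger)=0$ and, for $(t,z)\in\cT$,
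\[
\err_f(t,z)=\eps^{1/3}\max_{0\le j\le3}\ \sup_{|z'-z|\le\eps^{1/4}}|\nabla_z^jf(t,z')|+e^{-\ell^{5/2}}\|f\|_\infty .
\]
The first lemma says that, in $\cT$, the process $X$ is close to the diffusion with generator $\cL_t$, killed at rate $\kappa_t+V_t$.

\begin{lemme}\label{lem:gen}
There is $\eps_0>0$ such that the following holds for $\eps<\eps_0$, for every admissible $f$ and every starting point in $\cT$. The process $f(X_t)$, stopped when $X$ is killed or leaves $\cT$, has until then the drift
\[
(\partial_t+\cL_t-V_t-\kappa_t)f(X_t)+e_t,\qquad\text{where }|e_t|\le\err_f(X_t).
\]
\end{lemme}

Let $\tau$ be the infimum of the levels at which some $X_t^i$ is outside $\cT$, with $\inf\emptyset=\infty$. All processes attached to the replicas are now stopped at $\tau$, and drifts are written for $t<\tau$. We put $f_i=f(X^i_t)$ and $\eta^\eps_t(f)=\frac1n\sum_if_i$.

Apply Lemma \ref{lem:gen} to the independent pieces between successive killings. The choice $f=1$ shows that replica $i$ is killed with intensity
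\begin{equation}\label{eq:lambda}
\lambda_i=\kappa_t+V_t(X^i_t)+O(\eps^{1/3})=\theta_t/\eps+O(\ell^2).
\end{equation}
Applied to $f$ and $f^2$, the lemma also shows that $f(X)$ has no fixed discontinuity. By independence, two different replicas therefore have no common jump, and their quadratic covariation vanishes. Adding the jumps due to resampling, we find that $f_i$ has drift
\begin{equation}\label{eq:Ai}
A_if=(\partial_t+\cL_t)f(X^i_t)+\frac{\lambda_i}{n-1}\sum_{j=1}^n(f_j-f_i)+O\bigl(\err_f(X^i_t)\bigr).
\end{equation}
When we average over $i$, the large term $\kappa_t$ cancels exactly, by antisymmetry. Hence $\eta^\eps_t(f)$ has drift
\begin{equation}\label{eq:drift}
\eta^\eps_t\bigl((\partial_t+\cL_t)f\bigr)-\frac n{n-1}\Cov_{\eta^\eps_t}(V_t,f)+O\bigl(\eta^\eps_t(\err_f)\bigr).
\end{equation}

\subsection{Confinement}\label{sect:conf}

A single Gaussian supersolution of $\partial_t+\cL_t-V_t$ need not grow at infinity at all levels. We use a sum of them.

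\begin{lemme}\label{lem:lyap}
There are $\delta>0$ and a smooth function $h$ on $[0,1]\times\R^m$ such that
\[
(\partial_t+\cL_t-V_t)h\le-\delta\lz^2h,\qquad \delta\lz^2\le\log h\le\delta^{-1}\lz^2,\qquad g^{1+\delta}\le h,
\]
and $|\nabla_z^jh|\le C\lz^jh$ for $j\le3$.
\end{lemme}

Modify $h$ outside $\{|z|\le2\ell\}$ to get an admissible function, with values between $e^{\delta\ell^2}$ and $e^{C\ell^2}$ outside $\cT$. Then $\err_h\le\eps^{1/4}h$ on $\cT$. Let $H_t=\eta^\eps_t(h)$. By Chebyshev's association inequality, for $t<\tau$,
\begin{equation}\label{eq:cheb}
\eta^\eps_t(|V_t|)H_t\le C\eta^\eps_t(\log h)\,\eta_t^\eps(h)\le C\eta^\eps_t(h\log h)\le C\eta^\eps_t(\lz^2h).
\end{equation}
Since $n\to\infty$, it follows from \eqref{eq:drift} that $H$ has drift
\begin{equation}\label{eq:H}
\eta^\eps_t\bigl((\partial_t+\cL_t-V_t)h\bigr)+\eta^\eps_t(V_t)H_t+o(1)\,\eta^\eps_t(\lz^2h)\ \le\ \eta^\eps_t(V_t)H_t-\frac\delta2\,\eta^\eps_t(\lz^2h).
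\end{equation}

We draw two consequences. First, $\eta^\eps_t(V_t)\le C\eta^\eps_t(\log h)\le C\log H_t$ by Jensen's inequality. By concavity of the logarithm, $e^{-C(t\wedge\tau)}\log H_t$ is then a nonnegative supermartingale. Second, let $Z^\eps_t=\exp(-\int_0^{t\wedge\tau}\eta^\eps_u(V_u)\,du)$. By \eqref{eq:cheb} and \eqref{eq:H}, $(Z^\eps)^{q_0}H$ is a supermartingale for some fixed $q_0\in(1,1+\delta]$. The maximal inequality gives, for $K>1$,
\begin{equation}\label{eq:max}
\PP\Bigl(\sup_{t\le1}H_t>K\Bigr)\le\frac C{\log K},\qquad \PP\Bigl(\sup_{t\le1}\,(Z^\eps_t)^{q_0}H_t>K\Bigr)\le\frac CK .
\end{equation}
On $\{\tau\le1\}$, right continuity gives $H_\tau\ge e^{\delta\ell^2}/n$. As $\log n=O(\ell)$, we conclude that $\PP(\tau\le1)\to0$. The stopping thus has no effect on limits in law, and $I^\eps$ is bounded in probability.

Let $J_t$ count the killings up to level $t$, and set
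\[
N^\eps_t=\frac1n\Bigl(J_{t\wedge\tau}-\int_0^{t\wedge\tau}\sum_i\lambda_i\,du\Bigr).
\]
By \eqref{eq:lambda}, this is a martingale whose bracket has density $(1+o(1))\theta_t/(n\eps)$ before $\tau$, and \eqref{eq:J} holds on $\{\tau>1\}$. This proves the first part of Proposition \ref{propo:J}.

\subsection{Identification of the limit}

Assume now that $\sigma<\infty$, so that $n\ge c/\eps$. Let $f\in C_c^\infty(\R^m)$, viewed as a function of $z$. By \eqref{eq:Ai} and \eqref{eq:lambda}, the bracket of $\eta^\eps(f)$ has density
\[
\frac1{n^2}\sum_i\bigl(A_i(f^2)-2f_iA_if\bigr)=\frac1{n^2}\sum_{i,j}\frac{\lambda_i}{n-1}(f_j-f_i)^2+O(1/n)=2\rho_t\Var_{\eta^\eps_t}(f)+o(1).
\]
Its bracket with $N^\eps$ has density
\[
\frac1{n^2}\sum_{i,j}\frac{\lambda_i}{n-1}(f_j-f_i)=O(\ell^2/n)=o(1),
\]
again by antisymmetry. The jumps of $\eta^\eps(f)$ and $N^\eps$ are $O(1/n)$.

The first bound in \eqref{eq:max} controls $\sup_t\eta^\eps_t(e^{\delta|z|^2})$. It yields compact containment in $\mathcal P(\R^m)$, and bounds the drift \eqref{eq:drift} in probability, uniformly in $t$. By the standard criteria \cite[Chapter 3]{EK}, $(\eta^\eps,N^\eps)$ is tight and its limit points are continuous. Let $(\eta,N)$ be one of them. The same bound allows us to pass to the limit in the terms containing $V$; in particular $Z^\eps$ converges jointly to $Z$. The martingales have bounded brackets and bounded jumps, hence bounded moments of all orders. Therefore, in the filtration of $(\eta,N)$, the process $\eta$ solves ${\rm FV}(\sigma,V)$, and $N$ is a continuous martingale with
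\begin{equation}\label{eq:N}
\langle N\rangle_1=\sigma^2,\qquad\langle N,M(f)\rangle=0.
\end{equation}
By lower semicontinuity, \eqref{eq:max} holds with $\eta_t(h)$ and $Z_t$ in place of $H_t$ and $Z_t^\eps$.

\medskip\noindent\emph{The mean of $Z_1$.}
For smooth compactly supported $f(t,z)$, the process $Z_t\eta_t(f)$ has drift $Z_t\eta_t((\partial_t+\cL_t-V_t)f)$. Take $f=g\,\chi(z/K)$, where $\chi$ is a cutoff equal to $1$ near $0$, and let $K\to\infty$. Since $\lz^4g\le Ch$ and $\sup_t\eta_t(h)<\infty$, the convergence is almost surely uniform in $t$. Hence $\Gamma_t=Z_t\eta_t(g)$ is a continuous local martingale. By Jensen's inequality $\Gamma_t^{q_0}\le Z_t^{q_0}\eta_t(h)$, so $\sup_t\Gamma_t$ is integrable by \eqref{eq:max}. It follows that $\E[Z_1]=\Gamma_0=g(0,0)$.

If $\sigma=0$, all these local martingales are constant. Then $Z_1=g(0,0)$ for every limit point, which settles this case.

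\medskip\noindent\emph{Uniqueness and independence.}
Let $\sigma>0$. The neutral problem ${\rm FV}(\sigma,0)$ is well posed, from any initial level and measure \cite{DH,EK93}. We denote its law by $\PP_0$.

\begin{lemme}\label{lem:uniq}
The problem ${\rm FV}(\sigma,V)$ has at most one solution in law, and this law is equivalent to $\PP_0$.
\end{lemme}

For $\beta\in\R$, consider the probability with density $\exp(\beta N_1-\beta^2\sigma^2/2)$. By \eqref{eq:N} and Girsanov's theorem, $\eta$ still solves ${\rm FV}(\sigma,V)$ under it, so its law is unchanged. Thus $\E[e^{\beta N_1}\Psi(\eta)]=e^{\beta^2\sigma^2/2}\E[\Psi(\eta)]$ for all bounded measurable $\Psi$. This shows that $N_1\sim\mathcal N(0,\sigma^2)$ is independent of $\eta$. The law of $(\eta,N_1)$ is the same for all limit points, and Proposition \ref{propo:J} is proved.

\section{Comparison with the idealized setting}\label{sect:comp}

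Since $\E[W]=1$, Jensen's inequality gives
\[
\E\bigl[\Psi(e^{\sigma G-\sigma^2/2}W)\bigr]\ge\E\bigl[\Psi(e^{\sigma G-\sigma^2/2})\bigr]\quad\text{for all convex }\Psi .
\]
By Theorem \ref{th:W}(i), the inequality is strict for $\Psi(x)=-\sqrt x$ unless $\Theta\equiv0$, that is, unless $g\equiv1$. The proof of Proposition \ref{propo:channel} shows that $g(t,\cdot)$ is the transverse profile of the committor function of the channel (the probability of leaving it through level $1$). So the idealized law is attained exactly when the level sets of $\xi$ match those of the committor to second order along $\varphi$.

If $\Theta\not\equiv0$ is everywhere nonnegative or everywhere nonpositive, then $\log W$ is nonconstant and bounded on one side. By Cram\'er's decomposition theorem, the limit in \eqref{eq:intro} is then not log-normal, whatever the parameters.

\subsection{Proof of Theorem \ref{th:W}}

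The \emph{Moran system} $\Upsilon=(\Upsilon^1,\dots,\Upsilon^k)$ consists of $k$ particles started from $0$. They diffuse independently with generator $\cL_t$ and, for each ordered pair $i\ne j$, particle $j$ jumps onto particle $i$ at rate $\rho_t$. Let $\mathcal G_t$ be its generator. If $F$ is bounded with bounded continuous derivatives (one in $t$, two in $z_1,\dots,z_k$), then $\eta_t^{\otimes k}(F)$ has drift
\begin{equation}\label{eq:dual}
\eta_t^{\otimes k}\Bigl((\partial_t+\mathcal G_t)F-\sum_{i=1}^k\bigl(V_t(z_i)-\eta_t(V_t)\bigr)F\Bigr).
\end{equation}
This follows from It\^o's formula for tensor products, and by approximation in general. In the neutral case it gives the classical duality $\E_0[\eta_t^{\otimes k}(F)]=\E[F(\Upsilon_t)]$.

\begin{proof}[Proof of (i)]
If $\Theta\equiv0$ then $W=1$, and if $\Theta\ge0$ then $Z_1\le1$. Suppose that $W=1$ almost surely. By Lemma \ref{lem:uniq}, $\int_0^1\eta_t(V_t)\,dt$ is also constant under $\PP_0$. Let $Q_t=\int_t^1V_u\,du$. Since $\cL_tQ_t$ does not depend on $z$, the neutral martingale problem applied to $Q$ shows that the $\PP_0$-variance of this integral is
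\[
2\int_0^1\rho_t\,\E_0\bigl[\Var_{\eta_t}(Q_t)\bigr]dt=\int_0^1\rho_t\,\E\bigl[(Q_t(\Upsilon^1_t)-Q_t(\Upsilon^2_t))^2\bigr]dt .
\]
With positive probability no jump occurs, and then $\Upsilon_t^1$ and $\Upsilon_t^2$ are independent nondegenerate Gaussian vectors. So the quadratic form $Q_t$ vanishes for all $t$, and $\Theta\equiv0$.
\end{proof}

From now on $V\le0$ and $V\not\equiv0$. Let $B$ be the Gaussian process with generator $\cL_t$ started from $0$. For an integer $K$ and a path $\psi$, set
\[
\mathcal V_K(\psi)=\int_0^1\ \min_{(t-2/K)^+\le u\le t}|V_t(\psi_u)|\ dt.
\]
We claim that
\begin{equation}\label{eq:gauss}
\text{for each }q>\alpha\text{ there is }K\text{ such that }\E\bigl[e^{q\mathcal V_K(B)}\bigr]=\infty .
\end{equation}
Indeed, let $\mathcal I(\psi)$ be the numerator in \eqref{eq:alpha}. Choose $\psi$, and then $K$, such that $q\mathcal V_K(\psi)>\mathcal I(\psi)$. By the Cameron--Martin formula and symmetry, $\PP(\|B-x\psi\|_\infty\le1)\ge ce^{-x^2\mathcal I(\psi)}$ for all $x\ge1$. On this event $\mathcal V_K(B)\ge x^2\mathcal V_K(\psi)-Cx$. Letting $x\to\infty$ proves \eqref{eq:gauss}.

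\begin{proof}[Proof of (ii)]
Suppose that $\E[Z_1^k]<\infty$. The potentials $V^{(j)}=V/(1-V/j)$ are bounded with bounded derivatives in $z$, and decrease to $V$ as $j\to\infty$. Let
\[
F(t,\cdot)=\E\Bigl[\exp\Bigl(-\int_t^1\sum_iV^{(j)}_u(\Upsilon^i_u)\,du\Bigr)\,\Big|\,\Upsilon_t=\cdot\Bigr].
\]
Given the jumps and the noise, $\Upsilon$ is an affine function of its starting point, so $F$ has the regularity needed in \eqref{eq:dual}. The process $Z_t^k\eta_t^{\otimes k}(F)$ has drift $Z_t^k\eta_t^{\otimes k}\bigl(\sum_i(V_t^{(j)}-V_t)(z_i)F\bigr)\ge0$. It is dominated by $\|F\|_\infty Z_1^k$, because $Z$ is nondecreasing, so it is a submartingale. By monotone convergence,
\[
\E[Z_1^k]\ge\E\Bigl[\exp\int_0^1\sum_i|V_t(\Upsilon^i_t)|\,dt\Bigr].
\]
Cut $[0,1]$ into $K$ equal intervals. With positive probability, each particle $i\ge2$ jumps once onto particle $1$ in each interval, and there is no other jump. Then $\Upsilon^1$ has the law of $B$. Given the jumps and $\Upsilon^1$, each $\Upsilon^i_t$ has mean $\Upsilon^1_u$ for some $u\in[(t-2/K)^+,t]$. As $|V_t|$ is convex, Jensen's inequality gives $\E[Z_1^k]\ge c_K\E[e^{k\mathcal V_K(B)}]$ with $c_K>0$. For $k>\alpha$ this contradicts \eqref{eq:gauss}.
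\end{proof}

\begin{proof}[Proof of (iii)]
Here $z$ is a scalar. Let first $1\le q<\alpha$. By Jacobi's criterion \eqref{eq:jacobi} applied to $qV$, and by continuous dependence, the solution of $\tilde R'+2D\tilde R^2=q\Theta-\delta_1$, $\tilde R_1=\delta_1$, exists on $[0,1]$ for small $\delta_1>0$. It is decreasing, so $\tilde R\ge\delta_1$. For a suitable function $\tilde r_t$, the function $\tilde h=\exp(\frac12\tilde R_tz^2+\tilde r_t)$ satisfies $\log\tilde h\ge c\lz^2$ and
\[
(\partial_t+\cL_t-qV_t)\tilde h=-\tfrac{\delta_1}2\lz^2\tilde h .
\]
The expression of the drift on the left of \eqref{eq:H} is valid for $\tilde h$. Both $|V_t|$ and $\tilde h$ are nondecreasing in $|z|$, so $\eta^\eps_t(|V_t|)\eta^\eps_t(\tilde h)\le\eta^\eps_t(|V_t|\tilde h)$. Hence the drift of $(Z^\eps_t)^q\eta^\eps_t(\tilde h)$ is at most
\[
(Z^\eps_t)^q\,\eta^\eps_t\bigl((\partial_t+\cL_t-qV_t)\tilde h+o(1)\lz^2\tilde h\bigr)\le0 .
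\]
Fatou's lemma gives $\E[Z_1^q]\le\tilde h(0,0)$. Exponents $q<1$ are covered by $\E[W]=1$.

Let now $q>\alpha$. We first compare with the neutral process. Consider the nonnegative smooth functions of $(z_1,\dots,z_k)$, bounded with bounded derivatives, which are even in each $z_i$ and nondecreasing in each $|z_i|$. This class is stable under tensor products, centered Gaussian convolution in each variable, and the substitutions $z_j:=z_i$. It is therefore stable under the Moran semigroup $P_{t,t'}$. For such functions, the selection term in \eqref{eq:dual} is nonnegative by Chebyshev's inequality. So
\[
\E\bigl[\eta_{t'}^{\otimes k}(F)\,\big|\,\eta_u,\ u\le t\bigr]\ge\eta_t^{\otimes k}(P_{t,t'}F),
\]
with equality under $\PP_0$. By backward induction over the levels, $\E[\prod_j\eta_{t_j}(f_j)]\ge\E_0[\prod_j\eta_{t_j}(f_j)]$ for functions $f_j$ of one variable in this class. By monotone convergence we may take $f_j=|V_{t_j}|$. Expanding the exponential gives $\E[Z_1^q]\ge\E_0[Z_1^q]$.

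We finally use the lookdown construction \cite{DK}. Under $\PP_0$, $\eta_t$ is the limiting empirical measure of an infinite exchangeable sequence of particles. They start from $0$, diffuse independently, and for $i<j$ particle $j$ jumps onto particle $i$ at rate $2\rho_t$. Particle $1$ is a copy of $B$. The genealogy is Kingman's coalescent, which comes down from infinity and can reach a single line in arbitrarily short time. So with positive probability, in each of the $K$ intervals, all particles at the end descend from particle $1$ at the beginning. On this event, given the jumps and $B$, each particle at level $t$ has mean $B_u$ for some $u\in[(t-2/K)^+,t]$. Jensen's inequality yields $\E_0[Z_1^q]\ge c_K\E[e^{q\mathcal V_K(B)}]$, which is infinite for suitable $K$ by \eqref{eq:gauss}.
\end{proof}

\subsection{Gradient systems}\label{sect:grad}

For overdamped Langevin dynamics, our assumptions have a familiar form.

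\begin{propo}\label{propo:grad}
Let $a={\rm Id}$ and $b=-\nabla E$, and suppose only Assumption \ref{ass:reg}. Let $\varphi:[-r_0,1]\to\R^d$ be a curve with $\varphi(0)=x_0$ such that, for all $t$, $\varphi'(t)$ is a positive multiple of $\nabla E(\varphi(t))$ and $\varphi(t)$ is a local minimizer of $E$ on $\{\xi=t\}$. Suppose that the descending gradient line from $x_0$ stays in $\{\xi<0\}$ until it enters $\{\xi<-1\}$. Then Assumptions \ref{ass:path} and \ref{ass:ric} hold.

If moreover the strip is compact and free of critical points of $E$, and $\varphi(1)$ is the only minimizer of $E$ on $\{\xi=1\}$, then $\pphi\sim p_\eps$.
\end{propo}

\begin{proof}
On $\varphi$ we have $\nabla E=\theta\nabla\xi$ with $\theta>0$, hence $\varphi'=v(\varphi)$. The descending line from $\varphi(t)$ runs back along $\varphi$, which gives Assumption \ref{ass:path}(ii). In the chart, write $E=E(u,0)+F$. Then $\partial_uE(u,0)=\theta_u$ and $F=\frac12y\cdot R^*_uy+O(|y|^3)$ with $R_u^*\ge0$. The identity $b\cdot\nabla E+|\nabla E|^2=0$ becomes
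\[
(\theta-\theta_u)\bigl(\theta_u+2(\hat a\nabla F)_0\bigr)=\theta\,\partial_uF+\nabla F\cdot\hat a\nabla F .
\]
Expanding in $y$ gives $\nabla_y\theta(u,0)=0$, which is Assumption \ref{ass:path}(i), and $\Theta=(R^*)'+2R^*DR^*$.

Let $R$ solve \eqref{eq:ric}. The difference $\Delta=R^*-R$ solves the linear equation
\begin{equation}\label{eq:Delta}
\Delta'+\Delta D(R+R^*)+(R+R^*)D\Delta=0,
\end{equation}
with $\Delta_{t_1}\ge0$, so $\Delta\ge0$. As $R'\le\Theta$, we get $-\int_t^{t_1}\Theta_u\,du\le R_t\le R^*_t$, and $R$ does not explode.

Finally, the action of a path from $x_0$ to $x_1$ equals $E(x_1)-E(x_0)+\frac14\int|\dot x-\nabla E(x)|^2$. The last assertion thus follows from Remark \ref{rem:global}.
\end{proof}

As an example, take $d=2$, $\xi(x)=x_1$, the origin as starting point, and on the strip
\[
E(x)=x_1+\bigl(1+\gamma(1-x_1)\bigr)(1-\cos x_2),\qquad\gamma>1.
\]
This is a single straight valley, which widens as it rises. Proposition \ref{propo:grad} applies with $\varphi(t)=(t,0)$; for its last assertion, take $x_2$ modulo $2\pi$. With $w_t=\exp\int_0^t(1+\gamma(1-u))\,du$, one finds $D_t=w_t^2$ and $\Theta_t=-\gamma w_t^{-2}$. The choice $\psi_t=t\,w_t\,e^{-\gamma(1-t)^2/2}$ in \eqref{eq:alpha} gives
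\[
\alpha\le\frac{\int_0^1\bigl(1+t+2\gamma t(1-t)\bigr)^2e^{-\gamma(1-t)^2}dt}{2\gamma\int_0^1t^2e^{-\gamma(1-t)^2}dt}\ \underset{\gamma\to\infty}\longrightarrow\ 1,
\]
since both terms of the fraction are equivalent to $\sqrt{\pi\gamma}$.

For $\gamma$ large, $W$ therefore has infinite variance. By Fatou's lemma, $\Var(\hat p/p_\eps)\to\infty$ whenever $n\sim C|\log p_\eps|$, however large $C$ is. Yet $\hat p/p_\eps\to1$ in probability as soon as $n/|\log p_\eps|\to\infty$ with $n$ polynomial. Rare and very large outputs, which are usually attributed to competing channels, thus already occur with one channel and a correctly oriented importance function.

\section{Proof of the technical estimates}\label{sect:tech}

We start with a computation which is used twice. Let $F(u,z)$ be smooth. In the part $\{u\le1\}$ of the chart,
\begin{equation}\label{eq:conj}
e^{-\Lambda_u}\hat L\bigl(e^{\Lambda_u}F\bigr)=\theta_u(\partial_u+\cL_u-V_u)F+\mathcal RF,
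\end{equation}
where
\begin{equation}\label{eq:rest}
|\mathcal RF|\le C\sqrt\eps\Bigl(\lz^3|F|+\lz^2|\nabla_zF|+\lz\bigl(|\nabla_z^2F|+|\partial_uF|\bigr)+|\partial_u\nabla_zF|\Bigr)+\eps|\partial_u^2F| .
\end{equation}
Indeed, by \eqref{eq:chart}, the left-hand side of \eqref{eq:conj} is
\[
\hat LF+2\eps\kappa_u\sum_j\hat a_{0j}\partial_jF+\bigl(\kappa_u(-\theta+\eps\hat c_0+\eps\kappa_u)+\eps\kappa_u'\bigr)F .
\]
Assumption \ref{ass:path}(i) gives $\theta-\theta_u=\eps V_u(z)+O(|y|^3)$. The coefficient of $\partial_uF$ is thus $\theta_u+O(\eps+|y|^2)$, and those of $\nabla_yF$ are $O(\eps+|y|^2)$. By the definition of $\kappa_u$, the coefficient of $F$ is $-\theta_uV_u(z)+O(\eps+|y|+|y|^3/\eps)$. It remains to write $\nabla_y=\eps^{-1/2}\nabla_z$, to freeze $\hat a$ at $y=0$ in the term $\nabla_z^2F$, and to use $\sqrt\eps\lz\le C$.

\begin{proof}[Proof of Lemma \ref{lem:lyap}]
Fix $t_1\in[0,1]$. By Assumption \ref{ass:ric} and continuous dependence, for small $\delta_1>0$ the solution of
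\[
\tilde R'+2\tilde RD\tilde R=\Theta-\delta_1{\rm Id},\qquad\tilde R_{t_1}=\delta_1{\rm Id},
\]
exists on a neighborhood of $[0,t_1]$. Let $\tilde r'=-\tr(D\tilde R)-\delta_1/2$ and $g_{t_1}(t,z)=\exp(\frac12z\cdot\tilde R_tz+\tilde r_t)$. Then
\begin{equation}\label{eq:g1}
(\partial_t+\cL_t-V_t)g_{t_1}=-\tfrac{\delta_1}2\lz^2g_{t_1}.
\end{equation}
On a small open interval around $t_1$ we have $\tilde R\ge\frac{\delta_1}2{\rm Id}$. Let $\chi_{t_1}(t)$ be a smooth nonincreasing function which equals $1$ up to the right end of this interval, and vanishes before $\tilde R$ ceases to exist. Cover $[0,1]$ with finitely many of these intervals, including that of $t_1=1$. Let $h$ be a large multiple of the corresponding sum $\sum\chi_{t_1}g_{t_1}$.

All the claims are then clear for small $\delta$, except $g^{1+\delta}\le h$. For $t_1=1$, the difference $\tilde R-R$ solves an equation of the form \eqref{eq:Delta} with right-hand side $-\delta_1{\rm Id}$ and terminal value $\delta_1{\rm Id}$. It is therefore positive definite on a neighborhood of $[0,1]$, where
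\begin{equation}\label{eq:gg1}
g\le Ce^{-c|z|^2}g_1 .
\end{equation}
As $\log g\le C\lz^2$, this gives $g^{1+\delta}\le Cg_1$ for small $\delta$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{propo:channel}]
For $F=g$ or $F=g_1$, the bound \eqref{eq:rest} reads $|\mathcal RF|\le C\sqrt\eps\lz^3F$. In the channel, $\sqrt\eps\lz\le r+\sqrt\eps$. For $r$ and $\eps$ small, \eqref{eq:g1} and \eqref{eq:gg1} thus give
\[
\hat L(e^{\Lambda_u}g_1)\le-c\,e^{\Lambda_u}g_1,\qquad|\hat L(e^{\Lambda_u}g)|\le C\sqrt\eps\,e^{\Lambda_u}g_1 .
\]
So for a large constant $C_1$, the functions $w^\pm=e^{\Lambda_u}(g\pm C_1\sqrt\eps\,g_1)$ satisfy $\pm L_\eps w^\pm\le0$. We have $w^-\le e^{\Lambda_1}\le w^+$ on $\{u=1\}$, and $w^+\ge0$ everywhere. On $\{|y|=r\}$, $w^-\le0$ by \eqref{eq:gg1}. On $\{u=-r\}$, $w^-\le Ce^{(-cr+Cr^2)/\eps}$, which is exponentially small. Optional stopping at the exit time of the channel gives $e^{\Lambda_1}\pphi=g(0,0)+O(\sqrt\eps)$.
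\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:gen}]
Let $x\in\cT$ have coordinates $(t,y_0)$, with $y_0=\sqrt\eps z_0$. Let $t'=t+s\le1$ with $0<s<\eps$. We first prove that
\begin{equation}\label{eq:short}
\bigl|\E_x[f(X_{t'})]-f(x)-s(\partial_t+\cL_t-V_t-\kappa_t)f(x)\bigr|\le s\,\err_f(x)+o(s).
\end{equation}
In this proof, $o(\cdot)$ refers to $s\to0$ with $\eps$ and $f$ fixed, and is uniform in $x\in\cT$. Let $T$ be the hitting time of level $t'$, which equals $T_{t'}$ almost surely by ellipticity. Let $\zeta_1\le\zeta_2\le T$ be the exit times of $Y$ from the boxes
\[
\mathcal B_1=\{t'-\eps<u<t',\ |y-y_0|<\eps\},\qquad\mathcal B_2=\{t'-\eps\ell^3<u<t',\ |y-y_0|<\eps\ell^4\}.
\]

\smallskip\noindent\emph{Step 1: leaving the small box.} Consider
\[
w=\eps^{-2}|y-y_0|^2+C_2\bigl(1-e^{C_1(u-t')/\eps}\bigr).
\]
In $\mathcal B_1$, the operator $\hat L$ applied to the first term is $O(1/\eps)$. If $C_1=2+\sup\theta$, then applied to the second term it is at most $-C_2e^{-C_1}/\eps$. For $C_2$ large, $w$ is therefore a nonnegative superharmonic function, which is at least $1$ on the side and on the bottom of $\mathcal B_1$. As $w(x)\le Cs/\eps$,
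\begin{equation}\label{eq:step1}
\PP_x(\zeta_1<T)\le Cs/\eps .
\end{equation}
In the chart, $t'-u$ has drift at least $c$. Consequently
\begin{equation}\label{eq:time}
c\,\E_x[\zeta_2]\le\E_x\bigl[t'-\xi(Y_{\zeta_2})\bigr]\le\eps\ell^3\,\PP_x(\zeta_1<T)\le Cs\ell^3 .
\end{equation}

\smallskip\noindent\emph{Step 2: leaving the large box through its side.} Start from a point of the closure of $\mathcal B_1$. Up to time $\zeta_2\wedge C_3\eps\ell^3$, the martingale parts of the coordinates have brackets $O(\eps^2\ell^3)$. They remain smaller than $\eps\ell^3$, except with probability $Ce^{-c\ell^3}$. In that case, if $C_3$ is large, the drift of $u$ forces $\zeta_2\le C_3\eps\ell^3$, and $y$ has moved by $O(\eps\ell^3)$ only. So the exit is through the side with probability at most $Ce^{-c\ell^3}$.

\smallskip\noindent\emph{Step 3: returning from the bottom.} Start from the bottom of $\mathcal B_2$. The function $e^{cu/\eps}$ is superharmonic in the chart for small $c$. So $Y$ reaches level $t'$ before leaving the chart with probability at most $e^{-c\ell^3}$.

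By Assumption \ref{ass:path}(ii) and compactness, there are $s_0,s_1,\delta_0>0$, independent of $t$, with the following property. The flow line of $b$ from $\varphi(t)$ stays at distance at least $\delta_0$ from the boundary of the chart up to time $s_0$. It then stays in $\{\xi\le t-\delta_0\}$ until it reaches $\{\xi\le-1-\delta_0\}$, which happens before time $s_1$. Our starting point is within $O(\sqrt\eps\ell)$ of $\varphi(t)$. By Gronwall's lemma and the exponential martingale inequality, $Y$ follows this line up to time $s_1$ within any fixed tolerance, except with probability $Ce^{-c/\eps}$. If it does, it can reach level $t'$ before $A$ only by time $s_0$, hence before leaving the chart. So $T<T_A$ has probability at most $Ce^{-c\ell^3}$.

With \eqref{eq:step1} and the strong Markov property, Steps 2 and 3 give
\begin{equation}\label{eq:leak}
\PP_x(Y\text{ leaves }\mathcal B_2\text{ through its side})+\PP_x(\zeta_2<T<T_A)\le C\frac s\eps e^{-c\ell^3}.
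\end{equation}

\smallskip\noindent\emph{Step 4: the expansion.} Let $\|f\|_x$ be the local $C^3$ norm which multiplies $\eps^{1/3}$ in $\err_f(x)$. Set
\[
f^*=(\cL_t-V_t)f(t,z_0),\qquad F(u,z)=f(t',z)+(t'-u)f^*,\qquad\tilde F=e^{\Lambda_u-\Lambda_{t'}}F .
\]
Here $f^*$ is a constant, and $|f^*|\le C\ell^2\|f\|_x$. In $\mathcal B_2$ we have $|z-z_0|\le\sqrt\eps\ell^4$, $|u-t|\le\eps\ell^3$ and $\Lambda_u\le\Lambda_{t'}$. Since $\partial_uF=-f^*$, it follows from \eqref{eq:conj} and \eqref{eq:rest} that $|L_\eps\tilde F|\le C\sqrt\eps\ell^6\|f\|_x+o(1)$ there. By It\^o's formula and \eqref{eq:time},
\[
\bigl|\E_x[\tilde F(Y_{\zeta_2})]-\tilde F(x)\bigr|\le Cs\sqrt\eps\ell^9\|f\|_x+o(s),\qquad\tilde F(x)=f(x)+s\bigl(\partial_tf(x)+f^*-\kappa_tf(x)\bigr)+o(s).
\]
On $\{\zeta_2=T\}$ we have $\tilde F(Y_{\zeta_2})=f(X_{t'})$. Moreover $|\tilde F|\le C\|f\|_x+o(1)$ on the closure of $\mathcal B_2$, with an additional factor $e^{-c\ell^3}$ on its bottom. By \eqref{eq:step1} and \eqref{eq:leak},
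\[
\bigl|\E_x[\tilde F(Y_{\zeta_2})]-\E_x[f(X_{t'})]\bigr|\le C\frac s\eps e^{-c\ell^3}\bigl(\|f\|_x+\|f\|_\infty\bigr)+o(s).
\]
This proves \eqref{eq:short}, for $\eps$ below a threshold which does not depend on $f$.

\smallskip\noindent\emph{Step 5: conclusion.} Sum \eqref{eq:short} along dyadic partitions of an interval of levels, up to the first point of the partition at which $X\notin\cT$. As $\cT$ is closed and $X$ is right continuous, these points decrease to the exit level from $\cT$. By dominated convergence, the stopped process
\[
f(X_t)-\int^t\bigl((\partial_u+\cL_u-V_u-\kappa_u)f\pm\err_f\bigr)(X_u)\,du
\]
is a supermartingale for the sign $+$ and a submartingale for the sign $-$. By the Doob--Meyer decomposition, the compensator of $f(X)$ is absolutely continuous, with a density between these two bounds.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:uniq}]
We localize Dawson's argument \cite{Da}; see \cite{ES} for another model with unbounded selection. Let $\PP$ be the law of a solution. By truncation and the bound on $\eta_t(|z|^4)$, the martingale problem extends to the function $U=V_t/(2\rho_t)$, with the additional drift term $\eta_t(\partial_tU)$. This defines a continuous local martingale $M(U)$, which is an explicit functional of $\eta$, and
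\[
\langle M(U),M(f)\rangle_t=\int_0^t\Cov_{\eta_u}(V_u,f)\,du .
\]
Let $\tau_K=\inf\{t:\int_0^t\eta_u(|z|^4)\,du\ge K\}$. By Novikov's criterion, $\exp(M(U)-\frac12\langle M(U)\rangle)$ evaluated at $\tau_K\wedge1$ is a probability density. Under the new probability the selection term cancels, so $\eta$ solves the neutral problem up to $\tau_K$. That stopped problem has a unique solution \cite[Theorem 4.6.1]{EK}. Hence, up to $\tau_K$, the law $\PP$ has an explicit positive density with respect to $\PP_0$. Under both laws, almost surely $\tau_K>1$ for $K$ large. Both assertions follow.
\end{proof}

\section{Conclusion and perspectives}\label{sect:conclusion}

We have obtained the limit law of the AMS estimator for small noise diffusions, when the number of replicas grows at most polynomially in $|\log p|$. With a correctly oriented importance function, the scale $n\asymp|\log p|$ of the idealized setting remains the right one. The log-normal law does not: the curvature of the level sets contributes an independent factor $W$, which may be bounded or heavy-tailed.

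Several cases are not covered. We have assumed that $\theta>0$ along $\varphi$, so the target level must lie before the saddle point. Near a saddle the boundary layer of Lemma \ref{lem:gen} is no longer thin, and a different estimate is needed. We have also made essential use of Assumption \ref{ass:path}(i). Without it, the killing rate contains a term of order $|z|/\sqrt\eps$, and selection acts faster than resampling. Finally, we have treated only the algorithm which discards one replica at a time.

The critical moment of $W$ remains to be found when $d\ge3$, or when $\Theta$ changes sign. On the practical side, $\alpha$ is given by an eigenvalue problem along a single curve. It could therefore be computed before any simulation, as a test of whether confidence intervals based on the empirical variance can be trusted.

\end{document}
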